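\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Global Convergence of Viscosity-Informed Critic Training\\ with Orthonormal Features for Degenerate Elliptic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that training a critic on randomly sampled viscosity tests converges to the viscosity solution from every initialization. The equation may be any continuous, proper, degenerate elliptic Dirichlet problem on a bounded domain that has a comparison principle and a continuous solution. The critic is linear in a growing number of fixed orthonormal features with dense span. The update is a clipped form of the detached-contact step of the Viscosity-Informed Generative Actor-Critic. It uses quartic tests for second-order equations, and known bounds on the solution that meet on the boundary. For suitable step sizes, and if contacts and operator values are computed with vanishing error, the averaged critics converge uniformly and the last iterates converge in $L^2$, almost surely. Neither convergence of a loss nor equicontinuity of the critics is assumed. We also show that in any sufficiently rich trial space every stationary point of the update is uniformly close to the solution. For discounted, possibly degenerate Hamilton--Jacobi--Bellman equations with Lipschitz coefficients and domain, and with H\"older solution and bounds, a tuned test law gives accuracy $\eps$ in a number of steps polynomial in $1/\eps$ in each fixed dimension.
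\end{abstract}

\section{Introduction}
Value functions of exit-time problems for controlled diffusions solve degenerate elliptic Hamilton--Jacobi--Bellman (HJB) equations. They are often nonsmooth, and the viscosity inequalities are what distinguishes them from other functions that satisfy the equation almost everywhere \cite{cil}. A network trained on the strong residual can therefore settle on a wrong function. Jimenez et al.~\cite{jimenez} document this for Isaacs equations and leave open whether a selection mechanism built into the loss can prevent it.

Golpashin, Puthumanaillam, Ornik, and Conway \cite{vgac} propose such a mechanism in their Viscosity-Informed Generative Actor-Critic (V-GAC). A random paraboloid is brought into contact with the critic, the operator is evaluated on the jet of the paraboloid, and a violated inequality moves the value of the critic at the contact point. In their Eikonal experiment this finds the viscosity solution for every seed. Their theorem, however, does not analyze training. It assumes that the loss tends to zero and that the critics are equicontinuous, and it concludes only that limit points pass the sampled tests.

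This paper proves that the contact update itself finds the viscosity solution. We assume comparison, a continuous solution $V^*$, known bounds $g_-\le V^*\le g_+$ that meet on the boundary, and sufficiently accurate contacts and operator values. The tests are the paraboloids of \cite{vgac} for first-order equations and quartic polynomials in general. The critic is linear in fixed features. There are three main results.
\begin{enumerate}
\item For any orthonormal sequence of continuous features with dense span, a single stochastic run with suitable step sizes converges almost surely from any initialization. Convergence is uniform for the averaged critic and holds in $L^2$ for the last iterate (Theorem~\ref{thm:as}). The operator need not be convex or uniformly elliptic.
\item In any trial space that approximates Lipschitz functions well enough, stationary points exist and all of them are uniformly close to $V^*$ (Corollary~\ref{cor:galerkin}). The sampled tests thus define a convergent Galerkin method with no monotonicity requirement on the space.
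\item For discounted second-order HJB equations with arbitrary degeneracy, under the regularity in Assumption~\ref{ass:hjb} and with a test law tuned to $\eps$, accuracy $\eps$ takes polynomially many steps in $1/\eps$ (Theorem~\ref{thm:poly}). The exponent depends on the dimension.
\end{enumerate}
The update uses no target network, no artificial viscosity, and no spatial derivative of the critic.

The difficulty is that the update is a semi-gradient with off-policy sampling, a combination that can diverge even for linear critics \cite{baird}. Moreover, a violated test does not reveal the sign of $V-V^*$ at the contact point. We show that it does reveal, up to a negligible error, the sign of $V-\bar V$. Here $\bar V$ is obtained from $V$ by local averaging and by cutting off a thin top layer of the error. In parameter space, $V-\bar V$ is the gradient of a convex function, and this function is a Lyapunov function for training (Theorem~\ref{thm:lyap}).

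The classical convergence theory requires a monotone scheme \cite{bs}. Jensen and Smears \cite{js} treat monotone finite elements, and Basti and Camilli \cite{basti} replace monotonicity by a local discrete comparison property. For neural solvers, \cite{ety,bet} analyze critical points of least-squares losses built from monotone finite differences, and Nakano \cite{nakano} bounds the error in terms of an attained residual. Training dynamics have been analyzed in the infinite-width limit. Cohen, Jiang, and Sirignano \cite{qpde} prove convergence of a semi-gradient method for operators that are strongly monotone in $L^2$. Sirignano, Spiliopoulos, and Cohen \cite{ssc} prove $H^1$ convergence of residual minimization for a class of nonlinear equations. For HJB equations, Cohen et al.~\cite{chjs} identify the fixed points of a limiting actor-critic flow, without proving that the flow reaches them.

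Our proofs borrow three ideas. The barriers come from Perron's method \cite{ishii}, applied to a restricted class of supersolutions as in \cite{bayraktar,sirbu}. Their quantitative version follows the regularization strategy of Krylov \cite{krylov} and of Barles and Jakobsen \cite{bj}, and is related to the $\delta$-solutions of \cite{cs}. A Moreau envelope serves as a Lyapunov function for stochastic subgradient methods in Davis and Drusvyatskiy \cite{dd}.

Section~\ref{sec:form} fixes the setting, Section~\ref{sec:method} describes the update and states the convergence results, and Section~\ref{sec:poly} gives the complexity bound. The longer proofs are in the appendix.

\section{Problem Formulation and Background}\label{sec:form}
Let $\Omega\subset\R^n$ be bounded and open, and let $\mu$ be normalized Lebesgue measure on $\Omega$. We write $\|\cdot\|_\infty$ and $\|\cdot\|_2$ for the norms of $C(\Ob)$ and $L^2(\mu)$. The symmetric matrices are $\mathbb S(n)$, and the positive definite ones are $\mathbb S_{++}(n)$.

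\subsection{The Dirichlet problem and the HJB equation}
We consider
\begin{equation}\label{eq:pde}
F(x,V,\nabla V,\nabla^2V)=0\quad\text{in }\Omega,\qquad V=g\quad\text{on }\partial\Omega,
\end{equation}
with the sign conventions of \cite{cil}. Thus a subsolution satisfies $F\le0$ on the jets of $C^2$ functions that touch it from above. We abbreviate $F[\phi](x)=F(x,\phi(x),\nabla\phi(x),\nabla^2\phi(x))$.

\begin{assumption}\label{ass:pde}
The following hold.
\begin{enumerate}
\item[(i)] $F(x,r,p,A)$ is continuous on $\Ob\times\R\times\R^n\times\mathbb S(n)$, nondecreasing in $r$, and nonincreasing in $A$.
\item[(ii)] If a bounded u.s.c.\ subsolution and a bounded l.s.c.\ supersolution, both defined on $\Ob$, are ordered on $\partial\Omega$, then they are ordered on $\Ob$. Problem \eqref{eq:pde} has a viscosity solution $V^*\in C(\Ob)$ with $V^*=g$ on $\partial\Omega$.
\item[(iii)] Functions $g_\pm\in C(\Ob)$ are given with $g_-\le V^*\le g_+$ on $\Ob$ and $g_-=g_+=g$ on $\partial\Omega$.
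\end{enumerate}
\end{assumption}

The main example is the Bellman operator
\begin{equation}\label{eq:hjb}
F(x,r,p,A)=\beta r-\min_{c\in U}\Big\{\ell(x,c)+f(x,c)\cdot p+\tfrac12\tr\big(\Sigma\Sigma^\top(x,c)A\big)\Big\}.
\end{equation}
It satisfies (i) and (ii) under the standing hypotheses of \cite[sect.~2]{vgac}. Isaacs operators with comparison are also covered. Condition (iii) only requires a boundary modulus. If $\omega$ is a continuous modulus with $|V^*(x)-g(x')|\le\omega(|x-x'|)$ for $x\in\Ob$ and $x'\in\partial\Omega$, one may take $g_+(x)=\min_{x'\in\partial\Omega}\{g(x')+\omega(|x-x'|)\}$, and similarly for $g_-$. Throughout,
\[
R:=1+\max\{\|g_-\|_\infty,\|g_+\|_\infty\}.
\]

\subsection{The truncated operator}
The boundary data enter through
\begin{equation}\label{eq:G}
G(x,r,p,A):=\max\big\{r-g_+(x),\ \min\{F(x,r,p,A),\,r-g_-(x)\}\big\}.
\end{equation}
This is the projection of $F$ onto the interval $[r-g_+(x),\,r-g_-(x)]$, and it again satisfies Assumption~\ref{ass:pde}(i).

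The \emph{reflected problem} has operator $-F(x,-r,-p,-A)$, solution $-V^*$, and bounds $-g_+\le-g_-$. It satisfies Assumption~\ref{ass:pde}, and its truncated operator is $-G(x,-r,-p,-A)$. Reflection exchanges statements about upper and lower tests.

\subsection{Sampled test functions}
Tests are polynomials $\phi_\xi$ indexed by an open set $\Xi\subset\R^d$. The \emph{quartic family} has $\xi=(\bar x,p,M,q)\in\Xi=\R^n\times\R^n\times\mathbb S(n)\times\R$ and
\[
\phi_\xi(x)=p\cdot(x-\bar x)+\tfrac12(x-\bar x)^\top M(x-\bar x)+q|x-\bar x|^4.
\]
The \emph{envelope family} of \cite{vgac} has $\xi=(\bar x,M)\in\Xi=\Omega\times\mathbb S_{++}(n)$ and $\phi_\xi(x)=\frac12(x-\bar x)^\top M(x-\bar x)$.

Fix a closed ball $\mathcal B\supset\Ob$. Let $\|\phi\|_{C^k}$ be the largest operator norm on $\mathcal B$ of the derivatives of $\phi$ of orders $0,\dots,k$.

\begin{assumption}\label{ass:law}
Either the quartic family is used, or $F$ does not depend on $A$ and the envelope family is used. The law $\nu$ of $\xi$ has finite moments of all orders, and a density that is bounded away from zero on each compact subset of $\Xi$.
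\end{assumption}

Some enlargement of the envelope family is necessary for second-order equations. For $F=-\tr A$, no envelope test is ever violated.

\section{Methodology}\label{sec:method}
The critic is $V_\theta=\theta\cdot\Psi$, where $\theta\in\R^m$ and $\Psi=(\psi_1,\dots,\psi_m)$ is a vector of continuous features on $\Ob$.

\subsection{The contact update}
Draw $\xi\sim\nu$ and an independent uniform polarity $b\in\{-1,+1\}$. The value $b=+1$ gives a test from above, and $b=-1$ gives a test from below.

\begin{definition}\label{def:oracle}
A \emph{$\delta$-accurate oracle} is a measurable rule, possibly randomized and history dependent, that maps $(V,b,\xi)$ to a point $\zeta\in\Ob$ and a number $\hat F$ such that
\begin{gather}
bV(\zeta)-\phi_\xi(\zeta)\ge\max_{\Ob}\,(bV-\phi_\xi)-\delta,\label{eq:contact}\\
\big|\hat F-F\big(\zeta,V(\zeta),b\nabla\phi_\xi(\zeta),b\nabla^2\phi_\xi(\zeta)\big)\big|\le\delta.\label{eq:eval}
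\end{gather}
Let $\hat G$ be the projection of $\hat F$ onto $[V(\zeta)-g_+(\zeta),\,V(\zeta)-g_-(\zeta)]$. The \emph{signed violation} is
\[
Y:=b\,\min\{1,\max\{b\hat G,0\}\}.
\]
\end{definition}

Note that $\hat G$ is within $\delta$ of the value of $G$ on the same jet. Also,
\begin{equation}\label{eq:sign}
Y>0\ \Rightarrow\ V(\zeta)>g_-(\zeta),\qquad Y<0\ \Rightarrow\ V(\zeta)<g_+(\zeta),\qquad\text{and so}\quad YV(\zeta)\ge-R.
\end{equation}

Training starts from an arbitrary $\theta_0$. At step $t$ we draw $(b_t,\xi_t)$ independently of the past, call the oracle on $V_t:=V_{\theta_t}$, and set
\begin{equation}\label{eq:update}
\theta_{t+1}=\theta_t-\eta_t\,Y_t\,\Psi(\zeta_t).
\end{equation}

\begin{remark}
In \cite[sect.~3.4]{vgac} the contacts are detached, so the gradient of the squared hinge loss passes only through the term $\beta V_\theta(\zeta)$. For one test this gradient is $2\beta\,b\max\{b\hat F,0\}\nabla_\theta V_\theta(\zeta)$. Thus \eqref{eq:update} is the viscosity part of the V-GAC critic step, with one test per step, a clipped hinge, and \eqref{eq:G} in place of the boundary penalty. We omit the temporal-difference term.

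Condition \eqref{eq:contact} is the accuracy that \cite{vgac} assumes of the proximal network. For the policy-conditioned operator, \eqref{eq:eval} says that the greedy gap of the actor is at most $\delta$ at the queried jet. Both conditions concern a single finite-dimensional optimization, and for \eqref{eq:hjb} both can be met by searching fine enough finite nets.
\end{remark}

\subsection{Feature maps}
\begin{definition}\label{def:res}
A feature map $\Psi$ has \emph{resolution $h$} if, for every $1$-Lipschitz $\chi:\Ob\to[-1,1]$, there is $\vartheta\in\R^m$ with
\begin{equation}\label{eq:res}
\|V_\vartheta-\chi\|_\infty\le h,\qquad
\Big|\theta\cdot\vartheta-\int V_\theta\,\chi\,d\mu\Big|\le h\|V_\theta\|_\infty\quad\text{for all }\theta\in\R^m.
\end{equation}
\end{definition}

If the features are orthonormal in $L^2(\mu)$, the second inequality follows from the first. Resolution is then just the approximation power of the span. Every finite-dimensional subspace of $C(\Ob)$ has an orthonormal basis. In any other basis, \eqref{eq:update} becomes the step preconditioned by the inverse Gram matrix.

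Local features need no orthogonalization. Given $\rho\in(0,1]$, choose a maximal $\rho/4$-separated set $\{x_i\}_{i\le I}$ in $\Ob$ and put
\begin{equation}\label{eq:pou}
\chi_i(x)=\frac{(\rho/2-|x-x_i|)_+}{\sum_k(\rho/2-|x-x_k|)_+},\qquad
\mu_i=\int\chi_i\,d\mu>0,\qquad
\langle V\rangle_i=\frac1{\mu_i}\int V\chi_i\,d\mu.
\end{equation}
The $\chi_i$ sum to one and are $C/\rho$-Lipschitz, and $I\le C\rho^{-n}$. The set $X_i=\{\chi_i>0\}$ contains $x_i$ and has diameter at most $\rho$. If $\partial\Omega$ is Lipschitz, then $\mu_i\ge\rho^n/C$. The \emph{local features} $\psi_i=\chi_i/\sqrt{\mu_i}$ have resolution $\rho$, as the choice $\vartheta=\int\chi\Psi\,d\mu$ shows.

\subsection{A Lyapunov inequality}
All our results rest on the next theorem. Its constants do not depend on the number or the regularity of the features.

\begin{theorem}\label{thm:lyap}
Let Assumptions~\ref{ass:pde} and \ref{ass:law} hold, and let $\eps\in(0,\frac12]$. There are $\gamma,\delta,h\in(0,1]$, depending only on $\eps$, $\Omega$, $F$, $g_\pm$, and $\nu$, with the following property. For every feature map with resolution $h$, there are continuous maps $\Phi:\R^m\to\R$ and $\theta\mapsto\bar\theta\in\R^m$ such that, for all $\theta,\Delta\in\R^m$,
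\begin{gather}
-8R^2\le\Phi(\theta)\le|\theta|^2+9R^2,\qquad\|V_{\bar\theta}\|_\infty\le4R,\label{eq:L1}\\
\Phi(\theta+\Delta)\le\Phi(\theta)+(\theta-\bar\theta)\cdot\Delta+\tfrac12|\Delta|^2,\label{eq:L2}
\end{gather}
and, for every $\delta$-accurate oracle applied to $V_\theta$,
\begin{equation}\label{eq:L3}
\E\big[Y\,(V_\theta-V_{\bar\theta})(\zeta)\big]\ge\gamma\big(\|V_\theta-V^*\|_\infty-\eps\big).
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lyap}.
\end{proof}

\subsection{Convergence of the learned critic}
For a fixed feature map, the uniform error obeys a bound of the kind familiar from convex stochastic optimization.

\begin{theorem}\label{thm:finite}
In the setting of Theorem~\ref{thm:lyap}, let $\Psi$ have resolution $h$ and put $K=\max_{\Ob}|\Psi|^2$. Run \eqref{eq:update} with a $\delta$-accurate oracle and a constant step $\eta>0$. Then, for every $\theta_0$ and every $T\ge1$,
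\[
\frac1T\sum_{t<T}\E\|V_t-V^*\|_\infty\le\eps+\frac{|\theta_0|^2+17R^2}{\gamma\eta T}+\frac{\eta K}{2\gamma}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:L2} and \eqref{eq:L3},
\[
\E\Phi(\theta_{t+1})\le\E\Phi(\theta_t)-\eta\gamma\big(\E\|V_t-V^*\|_\infty-\eps\big)+\tfrac12\eta^2K.
\]
Sum over $t<T$ and use \eqref{eq:L1}.
\end{proof}

To obtain exact convergence, we add features during the run. Each new coefficient starts at zero.

\begin{theorem}\label{thm:as}
Let Assumptions~\ref{ass:pde} and \ref{ass:law} hold. Let $\psi_1,\psi_2,\dots\in C(\Ob)$ be orthonormal in $L^2(\mu)$, with span dense in $C(\Ob)$. At step $t$, use the first $m_t$ features and a $\delta_t$-accurate oracle. Suppose that the deterministic sequences $m_t$, $\delta_t$, and $\eta_t>0$ satisfy
\[
m_t\uparrow\infty,\qquad\delta_t\to0,\qquad\sum_t\eta_t=\infty,\qquad\sum_t\eta_t^2K_t<\infty,
\quad\text{where }K_t=\max_{\Ob}\sum_{i\le m_t}\psi_i^2.
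\]
Then, for every $\theta_0$, almost surely,
\[
\lim_{T\to\infty}\frac{\sum_{t<T}\eta_t\|V_t-V^*\|_\infty}{\sum_{t<T}\eta_t}=0
\qquad\text{and}\qquad
\lim_{t\to\infty}\|V_t-V^*\|_2=0.
\]
In particular, the averaged critic $\sum_{t<T}\eta_tV_t/\sum_{t<T}\eta_t$ converges to $V^*$ uniformly on $\Ob$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:as}.
\end{proof}

\begin{remark}
The schedules do not depend on the equation. One may take $\eta_t=1/(t+1)$ and let $m_t$ grow so slowly that $K_t=O(\sqrt t)$. Admissible features include orthonormal polynomials and nested finite elements of any degree with dense union. They also include orthonormalized $\tanh$ neurons whose weights and biases are drawn independently from a law with full support, since the span of such neurons is almost surely dense \cite{hornik}.
\end{remark}

\subsection{Stationary points}
Let $S\subset C(\Ob)$ be a finite-dimensional subspace. We call $V\in S$ \emph{stationary} if
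\begin{equation}\label{eq:galerkin}
\E[Y\,W(\zeta)]=0\qquad\text{for all }W\in S.
\end{equation}
This says that the mean update vanishes, and it does not depend on a choice of basis.

\begin{corollary}\label{cor:galerkin}
In the setting of Theorem~\ref{thm:lyap}, suppose that every $1$-Lipschitz $\chi:\Ob\to[-1,1]$ is within uniform distance $h$ of $S$. Then every $V\in S$ that is stationary for some $\delta$-accurate oracle satisfies $\|V-V^*\|_\infty\le\eps$. For an exact oracle, a stationary $V$ exists.
\end{corollary}

\begin{proof}
Take an orthonormal basis of $S$. By \eqref{eq:galerkin}, the left side of \eqref{eq:L3} is zero, which proves the bound.

For existence, note that $\max(bV-\phi_\xi)$ is convex in $p$ for the quartic family. For the envelope family it is convex in $\bar x$ after adding $\frac12\bar x^\top M\bar x$. The maximizer is unique wherever this convex function is differentiable, and hence for $\nu$-a.e.\ $\xi$. By dominated convergence, the field $\theta\mapsto\E[Y\Psi(\zeta)]$ is continuous. Its inner product with $\theta$ is $\E[YV_\theta(\zeta)]$. This is nonnegative on a large sphere, by \eqref{eq:large} and $\|V_\theta\|_\infty\ge|\theta|$. Brouwer's theorem gives a zero.
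\end{proof}

The error bound also applies to a deep network with a linear output layer, at any parameter where the mean update of that layer vanishes. One takes $S$ to be the span of the last hidden layer, which must have the stated approximation power.

\section{Polynomial Complexity for HJB Equations}\label{sec:poly}
Comparison alone gives no information on the size of $\gamma$, $\delta$, and $h$. For Bellman operators they can be bounded with no nondegeneracy condition.

\begin{assumption}\label{ass:hjb}
$F$ is given by \eqref{eq:hjb} with $\beta>0$ and $U$ compact. The coefficients $\ell,f,\Sigma$ are continuous on $\Ob\times U$ and Lipschitz in $x$, uniformly in $c$. The boundary $\partial\Omega$ is Lipschitz. The functions $V^*$ and $g_\pm$ are H\"older continuous on $\Ob$ with exponent $\lambda\in(0,1]$.
\end{assumption}

\begin{theorem}\label{thm:poly}
Let Assumptions~\ref{ass:pde} and \ref{ass:hjb} hold. There are $k=k(n,\lambda)$ and $\eps_0>0$, the latter depending on the data, such that the following holds for $\eps\le\eps_0$. Use the quartic family, with $\nu$ uniform on the ball $\{|\xi|\le2(4/\eps)^{500/\lambda}\}$. Then the conclusions of Theorems~\ref{thm:lyap} and \ref{thm:finite} hold with $\gamma,\delta,h\ge\eps^k$.

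In particular, let $\Psi$ have resolution $\eps^k$, let the oracle be $\eps^k$-accurate, and take $\eta=\eps^{k+1}/K$. Then
\[
\E\Big\|\frac1T\sum_{t<T}V_t-V^*\Big\|_\infty\le3\eps
\qquad\text{whenever}\qquad T\ge K\big(|\theta_0|^2+17R^2\big)\eps^{-2k-2}.
\]
For the local features with $\rho=\eps^k$, both $m$ and $K$ are $O(\eps^{-kn})$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:poly}.
\end{proof}

\section{Concluding Remarks}
For orthonormal or local features, the sampled viscosity inequalities drive the critic to the solution, and convergence of the loss need not be assumed. Several questions are not settled here. We do not analyze the training of hidden layers, of the actor, or of the proximal network. For general features without preconditioning, we control the stationary points but not the dynamics. The exponent in Theorem~\ref{thm:poly} is large, and we have not tried to optimize it. Some dependence on the dimension is unavoidable, because the case $F=r-\ell(x)$ already contains the uniform recovery of a Lipschitz function from point values.

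\appendix
\section*{Appendix overview}
Appendix~\ref{app:bar} constructs barriers from finitely many test functions. Appendices~\ref{app:lyap}, \ref{app:as}, and \ref{app:poly} prove Theorems~\ref{thm:lyap}, \ref{thm:as}, and \ref{thm:poly}. Assumption~\ref{ass:pde} is in force throughout, and the test family is as in Assumption~\ref{ass:law}.

\section{Barriers built from test functions}\label{app:bar}
For $\sigma\in(0,1]$, let $\Xi_\sigma$ be the compact set of $\xi\in\Xi$ with $|\xi|\le1/\sigma$ and $\dist(\xi,\R^d\setminus\Xi)\ge\sigma$. The second condition is void for the quartic family. A \emph{$\sigma$-piece} is a function $\phi_\xi+\text{const}$ with $\xi\in\Xi_\sigma$.

\begin{definition}
A $C^2$ function $\phi$ is \emph{$\sigma$-strict} at $x\in\Ob$ if
\[
G\big(x,\phi(x)-\sigma,p,\nabla^2\phi(x)+\sigma I_n\big)\ge\sigma\qquad\text{whenever }|p-\nabla\phi(x)|\le\sigma.
\]
An \emph{upper $\sigma$-barrier} is a finite minimum $v=\min_j\phi_j$ of $\sigma$-pieces such that each $\phi_j$ is $\sigma$-strict on $\{x\in\Ob:\phi_j(x)\le v(x)+\sigma\}$. A \emph{lower $\sigma$-barrier} is the negative of an upper $\sigma$-barrier for the reflected problem.
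\end{definition}

The following facts are immediate from the definition and from \eqref{eq:G}.
\begin{enumerate}
\item[(B1)] An upper $\sigma$-barrier is an upper $\sigma'$-barrier for every $\sigma'\le\sigma$. The minimum of two upper $\sigma$-barriers is an upper $\sigma$-barrier.
\item[(B2)] A $\sigma$-piece that is at least $g_++2\sigma$ on $\Ob$ is an upper $\sigma$-barrier. Every upper $\sigma$-barrier is at least $g_-+2\sigma$.
\item[(B3)] If $v$ is an upper $\sigma$-barrier and the $\sigma$-piece $\phi$ is $\sigma$-strict on $\{\phi\le v+\sigma\}$, then $\min\{v,\phi\}$ is an upper $\sigma$-barrier.
\end{enumerate}

\begin{lemma}\label{lem:bar}
Upper barriers lie above $V^*$, and lower barriers lie below $V^*$. For every $\eps>0$ there are $\sigma>0$, an upper $\sigma$-barrier $v^+\le V^*+\eps$, and a lower $\sigma$-barrier $v^-\ge V^*-\eps$.
\end{lemma}

\begin{proof}
By reflection it suffices to treat upper barriers. Suppose that $V^*-v$ has a positive maximum at $x$. By (B2), $x\in\Omega$. Choose $j$ with $\phi_j(x)=v(x)$. Then $V^*-\phi_j$ is also maximal at $x$, so $F\le0$ at $(x,V^*(x),\nabla\phi_j(x),\nabla^2\phi_j(x))$. Since $V^*\le g_+$, also $G\le0$ there. This contradicts strictness, so $v\ge V^*$.

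Let $w$ be the infimum of all upper barriers, over all $\sigma$. It is u.s.c., and $w\ge V^*$. Given $\tau>0$, there is $\alpha$ such that $g_+(\bar x)+\tau+\frac\alpha2|\cdot-\bar x|^2>g_+$ on $\Ob$ for every $\bar x\in\Omega$. These functions are barriers by (B2), so $w\le g_+$ on $\Ob$. In particular, $w=g$ on $\partial\Omega$.

We claim that $w$ is a subsolution of $F=0$. Let $\psi\in C^2$ touch $w$ from above near $x_0\in\Omega$, and suppose that $F[\psi](x_0)>0$. Then $w(x_0)>V^*(x_0)\ge g_-(x_0)$, since otherwise $\psi$ would touch $V^*$ from above. Hence $G[\psi](x_0)>0$. There is a piece $\phi$ with
\[
\phi(x_0)=w(x_0),\qquad\phi>w\ \text{ on }\Ob\setminus\{x_0\},\qquad G[\phi](x_0)>0.
\]
In the quartic family, take $\bar x=x_0$, $p=\nabla\psi(x_0)$, $M$ slightly larger than $\nabla^2\psi(x_0)$, and $q$ large. In the envelope family, where $G$ does not depend on $A$, take $M=\alpha I_n$ and $\bar x=x_0-\nabla\psi(x_0)/\alpha$ with $\alpha$ large.

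Choose an open ball $N\Subset\Omega$ around $x_0$ and $\tau>0$ such that $G[\phi-\tau]>0$ on $\overline N$ and $\phi-\tau>w$ on $\Ob\setminus N$. By compactness and (B1), some barrier $v$ satisfies $v<\phi-\tau$ on $\Ob\setminus N$. For small $\sigma$, the set $\{\phi-\tau\le v+\sigma\}$ lies in $N$, and $\phi-\tau$ is $\sigma$-strict on $N$. By (B3), $\min\{v,\phi-\tau\}$ is a barrier. Its value at $x_0$ is less than $w(x_0)$, a contradiction.

Comparison now gives $w=V^*$. The open sets $\{v<V^*+\eps\}$ therefore cover $\Ob$, and (B1) applied to a finite subcover yields $v^+$.
\end{proof}

The next lemma shows that a violated lower test cannot touch the critic near the top of its error. Call $\Lambda\ge\max\{8,1/\sigma\}$ \emph{admissible} for $\sigma$ if
\begin{enumerate}
\item[(A1)] on $\{|\xi|\le2/\sigma\}$, the map $\xi\mapsto\phi_\xi\in C^3(\mathcal B)$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz;
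\item[(A2)] $\dist(x,\partial\Omega)\ge1/\Lambda$ whenever $g_+(x)-g_-(x)\ge2\sigma$.
\end{enumerate}
All large $\Lambda$ are admissible. By (A1), $\sigma$-barriers are $\Lambda$-Lipschitz.

\begin{lemma}\label{lem:gap}
Let $v$ be an upper $\sigma$-barrier, let $\Lambda$ be admissible, and let $\delta\le\Lambda^{-8}/4$. Suppose that $\|\phi_\xi\|_{C^3}\le\Lambda$, and that a $\delta$-accurate oracle applied to $V\in C(\Ob)$ gives $Y<0$ and $V(\zeta)\ge v(\zeta)$. Then there is a ball of radius $\Lambda^{-10}$ in $\Omega$ on which
\[
V-v\ge(V-v)(\zeta)+\tfrac12\Lambda^{-8}.
\]
\end{lemma}

\begin{proof}
By (B2) and \eqref{eq:sign}, $g_-(\zeta)+2\sigma\le v(\zeta)\le V(\zeta)<g_+(\zeta)$. Hence $B(\zeta,1/\Lambda)\subset\Omega$. Since $b=-1$, the function $\psi=V(\zeta)+\phi_\xi(\zeta)-\phi_\xi$ satisfies $\psi\le V+\delta$ on $\Ob$. Choose $j$ with $\phi_j(\zeta)=v(\zeta)$ and put $D=\psi-\phi_j$. The derivatives of $D$ of orders one to three are bounded by $2\Lambda$.

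Suppose that $D\le D(\zeta)+\Lambda^{-8}$ on $\overline B(\zeta,\Lambda^{-3})$. Taylor's formula for first and second differences with step $\Lambda^{-3}$ gives
\[
|\nabla D(\zeta)|\le\Lambda^{-5}+\Lambda^{-2}\le\sigma,\qquad
\nabla^2D(\zeta)\preceq\big(2\Lambda^{-2}+\tfrac23\Lambda^{-2}\big)I_n\preceq\sigma I_n.
\]
Strictness of $\phi_j$ and monotonicity of $G$ then give $G[\psi](\zeta)\ge\sigma>\delta$. Thus $\hat G>0$ and $Y=0$, a contradiction.

So $D(x')>D(\zeta)+\Lambda^{-8}$ at some $x'\in\overline B(\zeta,\Lambda^{-3})$. On $B(x',\Lambda^{-10})\subset\Omega$ we have
\[
V-v\ge D-\delta\ge(V-v)(\zeta)+\Lambda^{-8}-2\Lambda^{-9}-\delta,
\]
which proves the claim because $\Lambda\ge8$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lyap}}\label{app:lyap}

\paragraph{Step 1: constants.}
By Lemma~\ref{lem:bar}, fix $\sigma$-barriers with
\[
V^*-\eps/4\le v^-\le V^*\le v^+\le V^*+\eps/4.
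\]
In particular, $\|v^\pm\|_\infty\le R$. Let $\nu_0>0$ be a lower bound for the density of $\nu$ on $\Xi_{\sigma/2}$, and let $\omega_k$ be the volume of the unit ball in $\R^k$. For admissible $\Lambda\ge4/\eps$, define
\[
a=\Lambda^{-10n-9},\qquad R_1=4\Lambda+43R,\qquad
\pi_0=\frac{\nu_0\omega_d}2\Big(\frac a{8\Lambda}\Big)^d,\qquad
\gamma=\frac{\pi_0\sigma a}{16R_1}.
\]
Fix $\Lambda$ so large that
\begin{equation}\label{eq:choice}
a<\frac{\Lambda^{-8}}4\cdot\frac{\omega_n(\Lambda^{-10}/2)^n}{|\Omega|},\qquad
5R\,\nu\{\|\phi_\xi\|_{C^3}>\Lambda\}\le\frac{\gamma\eps}4.
\end{equation}
This is possible because $\gamma$ decays like a power of $\Lambda$, whereas $\|\phi_\xi\|_{C^3}$ has moments of all orders.

Let $\delta$ be any number in $(0,\gamma\eps/16]$, so that $\delta\le a/16$. Take the partition \eqref{eq:pou} with $\rho=\delta/\Lambda$, and let $L\ge1$ bound the Lipschitz constants of the $\chi_i$. Put
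\begin{equation}\label{eq:h}
h=\frac\delta L\min\Big\{\frac1{3RI},\ \frac{\min_i\mu_i}{R_1}\Big\}.
\end{equation}
If $\Psi$ has resolution $h$, there are $\vartheta_i\in\R^m$ with
\begin{equation}\label{eq:vt}
\|V_{\vartheta_i}-\chi_i\|_\infty\le Lh,\qquad
|\theta\cdot\vartheta_i-\mu_i\langle V_\theta\rangle_i|\le Lh\|V_\theta\|_\infty\quad\text{for all }\theta.
\end{equation}
The features enter the rest of the proof only through \eqref{eq:vt}.

\paragraph{Step 2: the function $\Phi$.}
Let $\mathcal C$ be the compact convex set of $(s,z)\in[0,2R]\times\R^I$ with
\[
z_i\in J_i(s):=[v^-(x_i)-s,\ v^+(x_i)+s]\qquad\text{for all }i.
\]
Put $\vartheta(z)=\sum_iz_i\vartheta_i$ and
\begin{equation}\label{eq:Phi}
\Phi(\theta)=\min_{(s,z)\in\mathcal C}\Big\{as+\tfrac12|\theta|^2-\theta\cdot\vartheta(z)+\tfrac12\sum_i\mu_iz_i^2\Big\}.
\end{equation}
The objective is strictly convex in $z$ and is linear and increasing in $s$. The minimizer is therefore unique and continuous in $\theta$. Set $\bar\theta=\vartheta(z)$ at the minimizer. Using the same $(s,z)$ at $\theta+\Delta$ gives \eqref{eq:L2}.

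On $\mathcal C$ we have $|z_i|\le3R$. By \eqref{eq:h} and \eqref{eq:vt},
\begin{equation}\label{eq:approx}
\Big\|V_{\vartheta(z)}-\sum_iz_i\chi_i\Big\|_\infty\le\delta,\qquad
\|V_{\vartheta(z)}\|_\infty\le4R,\qquad
|\theta\cdot\vartheta(z)|\le4R\|V_\theta\|_\infty.
\end{equation}
Taking $\theta=\vartheta(z)$ shows that $|\vartheta(z)|\le4R$. This gives the lower bound in \eqref{eq:L1}. A competitor with $s=0$ gives the upper bound.

From now on fix $\theta$, let $(s,z)$ be the minimizer, and write $V=V_\theta$, $\bar V=V_{\bar\theta}$, and $u_i=\theta\cdot\vartheta_i/\mu_i$. Up to a term independent of $(s,z)$, the objective is $as+\frac12\sum_i\mu_i(u_i-z_i)^2$. Hence $z_i$ is the point of $J_i(s)$ nearest to $u_i$. After minimization in $z$, the objective is $C^1$ in $s$, with derivative $a-\sum_i\mu_i\dist(u_i,J_i(s))$. Therefore
\begin{equation}\label{eq:kkt}
\sum_i\mu_i|u_i-z_i|\le a\quad\text{if }s<2R,\qquad\qquad
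\sum_i\mu_i|u_i-z_i|\ge a\quad\text{if }s>0.
\end{equation}
By \eqref{eq:sign} and \eqref{eq:approx}, we always have
\begin{equation}\label{eq:crude}
Y(V-\bar V)(\zeta)\ge-5R.
\end{equation}

\paragraph{Step 3: large critics.}
Suppose that $\|V\|_\infty\ge R_1$. With probability at least $1/4$, both $\max(bV)=\|V\|_\infty$ and $\|\phi_\xi\|_{C^3}\le\Lambda$. On this event $bV(\zeta)\ge\|V\|_\infty-2\Lambda-1\ge R$, and so $Y=b$. Together with \eqref{eq:sign}, this gives
\begin{equation}\label{eq:large}
\E[YV(\zeta)]\ge\tfrac14\big(\|V\|_\infty-2\Lambda-1\big)-R\ge4R+\tfrac18\big(\|V\|_\infty+R\big).
\end{equation}
Since $\|\bar V\|_\infty\le4R$ and $\gamma\le1/8$, inequality \eqref{eq:L3} follows.

In the remaining steps $\|V\|_\infty<R_1$. Then \eqref{eq:h} and \eqref{eq:vt} give
\begin{equation}\label{eq:local}
\inf_{X_i}V-\delta\le u_i\le\sup_{X_i}V+\delta.
\end{equation}
Also, $v^\pm$ oscillate by at most $\Lambda\rho=\delta$ on each $X_i$.

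\paragraph{Step 4: a test of moderate size does almost no harm.}
We show that
\begin{equation}\label{eq:harm}
Y(V-\bar V)(\zeta)\ge-4\delta\qquad\text{whenever }\|\phi_\xi\|_{C^3}\le\Lambda.
\end{equation}
The case $Y=0$ is trivial, and by reflection we may assume that $Y<0$. We first claim that
\begin{equation}\label{eq:below}
V(\zeta)\le v^+(\zeta)+s.
\end{equation}
If $s=2R$, this follows from $V(\zeta)<g_+(\zeta)$. Suppose that $s<2R$ and that \eqref{eq:below} fails. Lemma~\ref{lem:gap} gives a ball $B(x',\Lambda^{-10})\subset\Omega$ on which $V\ge v^++s+\frac12\Lambda^{-8}$. Every $X_i$ that meets $B(x',\Lambda^{-10}/2)$ lies in the larger ball. For these $i$, \eqref{eq:local} gives
\[
u_i\ge v^+(x_i)+s+\tfrac12\Lambda^{-8}-2\delta\ge z_i+\tfrac14\Lambda^{-8}.
\]
Their weights $\mu_i$ add up to at least $\mu(B(x',\Lambda^{-10}/2))$. By \eqref{eq:choice}, this contradicts the first inequality in \eqref{eq:kkt}. So \eqref{eq:below} holds.

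Now let $\zeta\in X_i$. By \eqref{eq:contact}, $V\ge V(\zeta)-\Lambda\rho-\delta$ on $X_i$, so $u_i\ge V(\zeta)-3\delta$. By \eqref{eq:below}, $v^+(x_i)+s\ge V(\zeta)-\delta$. Hence
\[
z_i\ge\min\{u_i,\ v^+(x_i)+s\}\ge V(\zeta)-3\delta.
\]
By \eqref{eq:approx}, $\bar V(\zeta)\ge V(\zeta)-4\delta$. Since $-1\le Y<0$, this proves \eqref{eq:harm}.

\paragraph{Step 5: a definite fraction of the tests helps.}
Suppose that $\|V-V^*\|_\infty\ge\eps/2$, and put
\[
E=\max\big\{\max(V-v^+),\ \max(v^--V)\big\}\ge\eps/4\ge a.
\]
If $s>0$, then \eqref{eq:kkt} gives an index $i$ with $\dist(u_i,J_i(s))\ge a$. By \eqref{eq:local}, this implies
\[
E\ge s+a-2\delta,
\]
and the same inequality is clear if $s=0$. By reflection we may assume that $E=\max(V-v^+)$. Then $E=\max(V-\phi_j)$ for some piece $\phi_j=\phi_{\xi_j}+\text{const}$ of $v^+$.

Consider the event that $b=+1$ and $|\xi-\xi_j|\le a/(8\Lambda)$. This ball of parameters lies in $\Xi_{\sigma/2}$, so the event has probability at least $\pi_0$. On it, $\|\phi_\xi-\phi_{\xi_j}\|_{C^2}\le a/8$ by (A1), and \eqref{eq:contact} gives
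\begin{equation}\label{eq:near}
V(\zeta)-\phi_j(\zeta)\ge E-\tfrac a4-\delta\ge s+\tfrac{3a}4-3\delta>0.
\end{equation}
Since $V-v^+\le E$, we get $\phi_j(\zeta)\le v^+(\zeta)+\frac a4+\delta\le v^+(\zeta)+\sigma$. Thus $\phi_j$ is $\sigma$-strict at $\zeta$. It follows that $G\ge\sigma$ on the jet of the test, and so $Y\ge\sigma/2$.

By \eqref{eq:approx}, $\bar V(\zeta)\le v^+(\zeta)+s+2\delta$. As $v^+\le\phi_j$, inequality \eqref{eq:near} gives $(V-\bar V)(\zeta)\ge\frac{3a}4-5\delta\ge\frac a4$. Hence $Y(V-\bar V)(\zeta)\ge\sigma a/8$ on the event.

\paragraph{Step 6: conclusion.}
By \eqref{eq:choice}, \eqref{eq:crude}, and \eqref{eq:harm}, the negative part of $Y(V-\bar V)(\zeta)$ has expectation at most $4\delta+\gamma\eps/4\le\gamma\eps/2$. This proves \eqref{eq:L3} when $\|V-V^*\|_\infty<\eps/2$. Otherwise, Step~5 shows that the positive part has expectation at least
\[
\pi_0\sigma a/8=2R_1\gamma\ge\gamma\|V-V^*\|_\infty,
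\]
and \eqref{eq:L3} follows again.\qed

\section{Proof of Theorem~\ref{thm:as}}\label{app:as}
Write $e_t=\|V_t-V^*\|_\infty$. By orthonormality, $|\theta_t|=\|V_t\|_2$ and $K_t\ge1$. In particular, $\sum_t\eta_t^2<\infty$. Below, all auxiliary parameters range over countable sets, so the exceptional null sets can be combined.

\paragraph{Step 1: a pathwise inequality and the averaged error.}
Fix $\eps\in(0,\frac12]$ and $\delta\in(0,\gamma\eps/16]$, and use the notation of Appendix~\ref{app:lyap}. The constants $\Lambda,a,\gamma$ do not depend on $\delta$. By density and the Arzel\`a--Ascoli theorem, there is $t_0$ such that the first $m_{t_0}$ features have resolution $h$ and $\delta_t\le\delta$ for $t\ge t_0$. By orthonormality, the vectors $\vartheta_i$, padded with zeros, satisfy \eqref{eq:vt} for all later feature maps. Hence one function $\Phi$ serves for all $t\ge t_0$.

The function $H(\theta)=(|\theta|-R_1)_+^2$ satisfies
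\[
H(\theta+\Delta)\le H(\theta)+2(1-R_1/|\theta|)_+\,\theta\cdot\Delta+|\Delta|^2.
\]
If $|\theta_t|\ge R_1$, then $\|V_t\|_\infty\ge R_1$ and \eqref{eq:large} applies. So $H(\theta_t)+\sum_{k\ge t}\eta_k^2K_k$ is a nonnegative supermartingale for $t\ge t_0$. It follows that $\sup_t\E|\theta_t|^2<\infty$, and that $\Theta:=\sup_t|\theta_t|$ is finite almost surely.

The variable $Y_t(V_t-V_{\bar\theta_t})(\zeta_t)$ is bounded by $\sqrt{K_t}|\theta_t|+4R$. Its centered version, summed with weights $\eta_t$, is therefore an $L^2$-bounded martingale and converges almost surely. By \eqref{eq:L2} and \eqref{eq:L3}, there are random $r_k\to0$ such that
\begin{equation}\label{eq:path}
\Phi(\theta_l)+\gamma\sum_{t=k}^{l-1}\eta_t(e_t-\eps)\le\Phi(\theta_k)+r_k\qquad(t_0\le k\le l).
\end{equation}
Since $\Phi$ is bounded below, the weighted average of $e_t$ has limit superior at most $\eps$. As $\eps$ is arbitrary, this proves the first assertion.

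Let $k_\eps(l)$ be the last time $k\le l$ with $e_k\le2\eps$. Since $\Phi(\theta_t)$ is bounded, \eqref{eq:path} also shows that $k_\eps(l)$ exists for large $l$ and tends to infinity. Moreover, it gives a finite random $T_\eps$ with
\begin{equation}\label{eq:return}
\sum_{t=k_\eps(l)}^{l-1}\eta_t\le T_\eps\qquad\text{for all large }l.
\end{equation}

\paragraph{Step 2: fine oscillations disappear.}
For the partition \eqref{eq:pou} at scale $\rho$, put
\[
QV=\sum_i\langle V\rangle_i\chi_i,\qquad
\mathcal D_\rho(V)=\tfrac12\int V(V-QV)\,d\mu=\tfrac12\sum_i\int\chi_i\big(V-\langle V\rangle_i\big)^2d\mu.
\]
We claim that, along any fixed sequence $\rho\to0$, almost surely
\begin{equation}\label{eq:osc}
\lim_{\rho\to0}\ \limsup_{t\to\infty}\mathcal D_\rho(V_t)=0.
\end{equation}
Approximate each $\chi_i$ uniformly by a finite combination $\tilde\chi_i$ of features, and put $\tilde QV=\sum_i\mu_i^{-1}\tilde\chi_i\int V\tilde\chi_i\,d\mu$. We can arrange that $\|(Q-\tilde Q)V\|_\infty\le\rho\|V\|_2$ for all $V$. Define $\tilde{\mathcal D}$ as $\mathcal D_\rho$ with $\tilde Q$ in place of $Q$.

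The operator $\tilde Q$ is symmetric and positive semidefinite. For large $t$, its range lies in the span of the active features. Hence
\[
\tilde{\mathcal D}(V_{t+1})\le\tilde{\mathcal D}(V_t)-\eta_tY_t(V_t-\tilde QV_t)(\zeta_t)+\tfrac12\eta_t^2K_t.
\]
The number $QV_t(\zeta_t)$ is an average of values of $V_t$ within distance $\rho$ of $\zeta_t$. So \eqref{eq:contact} gives
\[
Y_t(V_t-\tilde QV_t)(\zeta_t)\ge-\rho\|\phi_{\xi_t}\|_{C^1}-\delta_t-\rho\Theta.
\]
The series $\sum_t\eta_t(\|\phi_{\xi_t}\|_{C^1}-\E\|\phi_\xi\|_{C^1})$ converges almost surely. Fix $\eps'\in(0,\frac12]$, sum from $k_{\eps'}(l)$ to $l$, and use \eqref{eq:return}. If $\omega$ is the modulus of continuity of $V^*$, we obtain
\[
\limsup_{l\to\infty}\mathcal D_\rho(V_l)\le\tfrac12\big(4\eps'+\omega(\rho)\big)^2+\rho\Theta^2+\rho\big(\E\|\phi_\xi\|_{C^1}+\Theta\big)T_{\eps'}.
\]
Letting $\rho\to0$ and then $\eps'\to0$ proves \eqref{eq:osc}.

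\paragraph{Step 3: the last iterate.}
Return to $\eps$, $\delta$, and $\rho=\delta/\Lambda$. By orthonormality and \eqref{eq:approx}, the objective in \eqref{eq:Phi} differs by at most $\delta|\theta|$ from
\[
as+\tfrac12\sum_i\int\chi_i(V_\theta-z_i)^2\,d\mu.
\]
If $e_k\le2\eps$, then $s=3\eps$ and $z_i=\langle V_k\rangle_i$ are feasible. Thus $\Phi(\theta_k)\le3a\eps+\mathcal D_\rho(V_k)+\delta\Theta$. Applying \eqref{eq:path} with $k=k_\eps(l)$ gives
\[
\limsup_{l\to\infty}\Phi(\theta_l)\le3a\eps+\limsup_{t\to\infty}\mathcal D_\rho(V_t)+\delta\Theta.
\]

Let $(s,z)$ be the minimizer at $\theta_l$, and put $Z=\sum_iz_i\chi_i$. Then $\|Z-V^*\|_\infty\le s+\delta+\eps/4$. By Jensen's inequality, $as+\frac12\|V_l-Z\|_2^2\le\Phi(\theta_l)+\delta\Theta$. Since $r\le r^2/(2a)+a/2$ for all $r$,
\[
\|V_l-V^*\|_2\le\frac{\Phi(\theta_l)+\delta\Theta}a+\frac a2+\delta+\frac\eps4.
\]
Consequently,
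\[
\limsup_{l\to\infty}\|V_l-V^*\|_2\le4\eps+\frac1a\Big(\limsup_{t\to\infty}\mathcal D_\rho(V_t)+2\delta\Theta\Big).
\]
Let $\delta\to0$ with $a$ fixed, use \eqref{eq:osc}, and then let $\eps\to0$.\qed

\section{Proof of Theorem~\ref{thm:poly}}\label{app:poly}
Assumption~\ref{ass:hjb} holds in this appendix, and the tests are quartic. Constants $C$ depend only on the data. Let $k_r$ be a standard mollifier supported in the ball of radius $r$. For $w\in C(\Ob)$ with $\|w\|_\infty\le R$ and for large $\alpha$, define on $\R^n$
\begin{equation}\label{eq:W}
w^\alpha(x)=\max\Big\{-R-1,\ \max_{y\in\Ob}\big(w(y)-\tfrac\alpha2|x-y|^2\big)\Big\},\qquad W=w^\alpha*k_{1/\alpha}.
\end{equation}
The function $w^\alpha$ is bounded and $C\sqrt\alpha$-Lipschitz, and $w^\alpha\ge w$ on $\Ob$. Hence $|W-w^\alpha|\le C\alpha^{-1/2}$, and $|\nabla^jW|\le C\alpha^{j-1/2}$ for $j=1,2,3$.

We first convert a pointwise residual of $W$ into a test that touches $w$ and has polynomially bounded derivatives.

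\begin{lemma}\label{lem:transfer}
Let $\alpha$ be large, depending only on the data. For every $x_0\in\Ob$ there are $y\in\Ob$ and a smooth $\psi$ such that $\|\psi\|_{C^3}\le\alpha^{25}$, $\psi\ge w$ on $\Ob$, $\psi(y)=w(y)$, and
\begin{gather*}
|y-x_0|\le C\alpha^{-1/2},\qquad w(y)\ge W(x_0)-C\alpha^{-1/2},\\
F[\psi](y)\ge F[W](x_0)-C\big(|w(y)-W(x_0)|+\alpha^{-1/2}\big).
\end{gather*}
\end{lemma}

\begin{proof}
Let $c$ attain the minimum in $F[W](x_0)$, and freeze the generator:
\[
\mathcal L=f(x_0,c)\cdot\nabla+\tfrac12\tr\big(\Sigma\Sigma^\top(x_0,c)\nabla^2\big).
\]
Put $\tau=\alpha^{-8}$ and $r=\alpha^{-9}$. The resolvent $(1-\tau\mathcal L)^{-1}$ averages over the displacement of this constant-coefficient diffusion at an independent exponential time of mean $\tau$. The displacement has first absolute moment at most $C\sqrt\tau$. Thus $\varphi_0=(1-\tau\mathcal L)^{-1}(w^\alpha*k_r)$ satisfies
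\begin{equation}\label{eq:resolvent}
\tau\mathcal L\varphi_0=\varphi_0-w^\alpha*k_r,\qquad
|\varphi_0-w^\alpha|\le C\alpha^{-7/2},\qquad
|\nabla^j\varphi_0|\le C\sqrt\alpha\,r^{1-j}\quad(j=1,2,3).
\end{equation}
Convolutions commute, and $\mathcal LW$ is $C\alpha^{5/2}$-Lipschitz. Therefore
\[
\big((\mathcal L\varphi_0)*k_{1/\alpha}\big)(x_0)\le\mathcal LW(x_0)+C\alpha^{5/2}(r+\sqrt\tau).
\]
So some $x_1$ with $|x_1-x_0|\le1/\alpha$ satisfies $\mathcal L\varphi_0(x_1)\le\mathcal LW(x_0)+C\alpha^{-1/2}$.

Let $x$ maximize $w^\alpha-\varphi_0-\alpha^{-1}|\cdot-x_1|^2$ over $\R^n$. By \eqref{eq:resolvent}, $|x-x_1|\le C\alpha^{-5/4}\le1/\alpha$. Moreover, $(w^\alpha-\varphi_0)(x)\ge(w^\alpha-\varphi_0)(x_1)$. The identity in \eqref{eq:resolvent} turns this into
\[
\mathcal L\varphi_0(x)\le\mathcal L\varphi_0(x_1)+C\sqrt\alpha\,r/\tau.
\]
Hence $\varphi=\varphi_0+\alpha^{-1}|\cdot-x_1|^2+\text{const}$, with a suitable constant, satisfies
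\begin{equation}\label{eq:Lphi}
\varphi\ge w^\alpha\ \text{ on }\R^n,\qquad\varphi(x)=w^\alpha(x),\qquad\mathcal L\varphi(x)\le\mathcal LW(x_0)+C\alpha^{-1/2}.
\end{equation}

Since $|x-x_0|\le2/\alpha$, the truncation in \eqref{eq:W} is inactive at $x$. Let $y$ attain the inner maximum there. Then $|x-y|\le C\alpha^{-1/2}$ and
\begin{equation}\label{eq:xy}
\tfrac\alpha2|x-y|^2=w(y)-w^\alpha(x)\le w(y)-W(x_0)+C\alpha^{-1/2}.
\end{equation}
The function $\varphi$ touches $w(y)-\frac\alpha2|\cdot-y|^2$ from above at $x$. So $p:=\nabla\varphi(x)=\alpha(y-x)$ and $X:=\nabla^2\varphi(x)\succeq-\alpha I_n$. Put
\[
P=\alpha\big(X+(\alpha+\alpha^{-1})I_n\big)^{-1},\qquad
\psi(y')=\varphi\big(x+P(y'-y)\big)+\tfrac\alpha2\big|x+P(y'-y)-y'\big|^2.
\]
By \eqref{eq:W} and \eqref{eq:Lphi}, $\psi\ge w$ on $\Ob$, with equality at $y$. Direct differentiation gives $\nabla\psi(y)=p$. Since $\|P\|\le\alpha^2$, we have $\|\psi\|_{C^3}\le C\alpha^{24.5}\le\alpha^{25}$.

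For $e\in\R^n$, the vector $Pe$ minimizes $e'\mapsto e'^\top(X+\alpha^{-1}I_n)e'+\alpha|e'-e|^2$. Consequently, for all $e,e'\in\R^n$,
\[
e^\top\nabla^2\psi(y)e=(Pe)^\top X(Pe)+\alpha|Pe-e|^2\le e'^\top(X+\alpha^{-1}I_n)e'+\alpha|e'-e|^2.
\]
Take for $e$ and $e'$ corresponding columns of $\Sigma(y,c)$ and $\Sigma(x_0,c)$, and sum over the columns. The coefficients are Lipschitz, $|p|=\alpha|x-y|$, and $|y-x_0|\le|x-y|+2/\alpha$. We obtain
\begin{multline*}
\ell(y,c)+f(y,c)\cdot p+\tfrac12\tr\big(\Sigma\Sigma^\top(y,c)\nabla^2\psi(y)\big)\\
\le\ell(x_0,c)+\mathcal L\varphi(x)+C\big(\alpha|x-y|^2+\alpha^{-1/2}\big).
\end{multline*}
Now \eqref{eq:Lphi} and \eqref{eq:xy} give the claims.
\end{proof}

\begin{proposition}\label{prop:quant}
For all small $\eps$, the barriers in Lemma~\ref{lem:bar} exist with $\sigma=\eps^{500/\lambda}$.
\end{proposition}

\begin{proof}
Put $\alpha=\eps^{-4/\lambda}$, so that $\sigma=\alpha^{-125}$ and $\alpha^{-1/2}\le\alpha^{-\lambda/2}=\eps^2$. For $\|\psi\|_{C^3}\le\alpha^{25}$ and $y\in\Ob$, define the $\sigma$-piece
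\[
\mathcal T_y\psi(x)=\psi(y)+\nabla\psi(y)\cdot(x-y)+\tfrac12(x-y)^\top\big(\nabla^2\psi(y)+\tfrac4\alpha I_n\big)(x-y)+\alpha^{51}|x-y|^4.
\]
Taylor's formula and the inequality $\alpha^{-1}t^2+\alpha^{51}t^4\ge2\alpha^{25}t^3$ give $\mathcal T_y\psi\ge\psi+\alpha^{-1}|\cdot-y|^2$ on $\Ob$. The set $\{\mathcal T_y\psi\le\psi+3\sigma\}$ therefore lies within distance $\alpha^{-60}$ of $y$.

On this set, the value, gradient, and Hessian of $\mathcal T_y\psi$ differ from those of $\psi$ at $y$ by at most $C/\alpha$. The operator $F$ is Lipschitz in $(r,p,A)$, and it is Lipschitz in $x$ with constant $C(1+|p|+\|A\|)$. So $G$ changes by at most $C\alpha^{-\lambda}=C\eps^4$, even after further perturbations of size $2\sigma$. For small $\eps$ we conclude that
\begin{equation}\label{eq:star}
G[\psi](y)\ge\eps^2\quad\Longrightarrow\quad
\mathcal T_y\psi\text{ and }\mathcal T_y\psi-\sigma\text{ are $\sigma$-strict on }\{\mathcal T_y\psi\le\psi+3\sigma\}.
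\end{equation}
The same holds for the reflected problem.

\emph{Upper barrier.}
Let $w$ be the infimum of all upper $\sigma$-barriers, for this fixed $\sigma$. For $\bar x\in\Ob$, the paraboloid $g_+(\bar x)+\frac\eps8+\frac\alpha2|\cdot-\bar x|^2$ exceeds $g_+$ by at least $\frac\eps8-C\eps^2\ge2\sigma$. By (B2) and Lemma~\ref{lem:bar}, $V^*\le w\le g_++\eps/8$. The $\sigma$-barriers are uniformly Lipschitz, so $w$ is continuous. By compactness and (B1), there is an upper $\sigma$-barrier $v\le w+\sigma$. It suffices to prove that $E:=\max(w-V^*)<\eps/2$.

Suppose that $E\ge\eps/2$. Let $x_0$ maximize $W-V^*$ on $\Ob$, so that $(W-V^*)(x_0)\ge E-C\eps^2$. Take $y$ and $\psi$ from Lemma~\ref{lem:transfer}. Since $|V^*(y)-V^*(x_0)|\le C\eps^2$ and $w(y)\le V^*(y)+E$, we get
\[
|w(y)-W(x_0)|\le C\eps^2,\qquad w(y)-V^*(y)\ge E-C\eps^2.
\]
If $x_0\in\partial\Omega$, then $w(y)-V^*(y)\le(g_+-V^*)(y)+\frac\eps8\le\frac\eps8+C\eps^2$, which is impossible. So $x_0\in\Omega$, and the supersolution property of $V^*$ gives $F[W](x_0)\ge\beta(E-C\eps^2)$. By Lemma~\ref{lem:transfer},
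\[
G[\psi](y)\ge\min\{F[\psi](y),\ w(y)-g_-(y)\}\ge\min\{\beta,1\}\tfrac\eps2-C\eps^2\ge\eps^2.
\]
Put $\phi=\mathcal T_y\psi-\sigma$. As $v\le w+\sigma\le\psi+\sigma$, the set $\{\phi\le v+\sigma\}$ lies in $\{\mathcal T_y\psi\le\psi+3\sigma\}$. By \eqref{eq:star} and (B3), $\min\{v,\phi\}$ is an upper $\sigma$-barrier. But $\phi(y)<w(y)$, a contradiction.

\emph{Lower barrier.}
Now take $w=V^*$ in \eqref{eq:W}, so that $|W-V^*|\le C\eps^2$ on $\Ob$. Given $x_0\in\Ob$, take $y$ and $\psi$ from Lemma~\ref{lem:transfer}. If $y\in\Omega$, then $F[\psi](y)\le0$, and so $F[W](x_0)\le C\eps^2$. If $y\in\partial\Omega$, then $W(x_0)\le g_-(x_0)+C\eps^2$. In both cases, \eqref{eq:G} gives
\[
G[W-\tfrac\eps2](x_0)\le-\min\{\beta,1\}\tfrac\eps2+C\eps^2\le-\eps^2.
\]
Thus $\psi_*=\frac\eps2-W$ satisfies the hypothesis of \eqref{eq:star} for the reflected problem at every point of $\Ob$.

Let $v$ be the minimum of $\mathcal T_y\psi_*$ over a finite set of points $y\in\Ob$, dense enough that $v\le\psi_*+\sigma$. Then $\{\mathcal T_y\psi_*\le v+\sigma\}\subset\{\mathcal T_y\psi_*\le\psi_*+2\sigma\}$. By \eqref{eq:star}, $-v$ is a lower $\sigma$-barrier. Finally, $-v\ge W-\frac\eps2-\sigma\ge V^*-\eps$.
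\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Run the argument of Appendix~\ref{app:lyap} with the barriers of Proposition~\ref{prop:quant} for $\eps/4$, so that $\sigma=(\eps/4)^{500/\lambda}$. That argument uses the law $\nu$ only through $\nu_0$ and the tail condition in \eqref{eq:choice}. Here $\nu$ is uniform on $\Xi_{\sigma/2}$. Hence $\nu_0=\omega_d^{-1}(\sigma/2)^d$, and the tail probability vanishes for every admissible $\Lambda$.

Condition (A1) holds for $\Lambda\ge C\sigma^{-5}$. Since $g_\pm$ are H\"older continuous, (A2) holds for $\Lambda\ge C\sigma^{-1/\lambda}$. So we may take $\Lambda=\sigma^{-6/\lambda}$ for small $\eps$. Then $a$, $\gamma$, $\delta=\gamma\eps/16$, and $\rho$ are bounded below by powers of $\eps$ whose exponents depend only on $n$ and $\lambda$. The same is true of $h$, by \eqref{eq:h} and the bounds $I\le C\rho^{-n}$, $L\le C/\rho$, and $\mu_i\ge\rho^n/C$.

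This gives $k$, and the error bound follows from Theorem~\ref{thm:finite}. For the local features, $m=I$ and $K\le\max_i\mu_i^{-1}$, which gives the last assertion.
\end{proof}

\begin{thebibliography}{99}
\bibitem{baird} L.~Baird, \emph{Residual algorithms: Reinforcement learning with function approximation}, in Proc.\ 12th International Conference on Machine Learning, 1995, pp.~30--37.
\bibitem{bj} G.~Barles and E.~R. Jakobsen, \emph{Error bounds for monotone approximation schemes for Hamilton--Jacobi--Bellman equations}, SIAM J. Numer. Anal., 43 (2005), pp.~540--558.
\bibitem{bs} G.~Barles and P.~E. Souganidis, \emph{Convergence of approximation schemes for fully nonlinear second order equations}, Asymptotic Anal., 4 (1991), pp.~271--283.
\bibitem{basti} A.~Basti and F.~Camilli, \emph{Convergence of nonmonotone schemes to viscosity solutions via local comparison}, arXiv:2611.29522, 2026.
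\bibitem{bayraktar} E.~Bayraktar and M.~S\^irbu, \emph{Stochastic Perron's method for Hamilton--Jacobi--Bellman equations}, SIAM J. Control Optim., 51 (2013), pp.~4274--4294.
\bibitem{bet} O.~Bokanowski, C.~Esteve-Yag\"ue, and R.~Tsai, \emph{Solving Hamilton--Jacobi equations by residual minimization of monotone finite-difference discretizations}, arXiv:2601.21764, 2026.
\bibitem{cs} L.~A. Caffarelli and P.~E. Souganidis, \emph{A rate of convergence for monotone finite difference approximations to fully nonlinear, uniformly elliptic PDEs}, Comm. Pure Appl. Math., 61 (2008), pp.~1--17.
\bibitem{chjs} S.~N. Cohen, J.~Hebner, D.~Jiang, and J.~Sirignano, \emph{Neural actor-critic methods for Hamilton--Jacobi--Bellman PDEs: Asymptotic analysis and numerical studies}, arXiv:2507.06428.
\bibitem{qpde} S.~N. Cohen, D.~Jiang, and J.~Sirignano, \emph{Neural Q-learning for solving PDEs}, J. Mach. Learn. Res., 24 (2023).
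\bibitem{cil} M.~G. Crandall, H.~Ishii, and P.-L. Lions, \emph{User's guide to viscosity solutions of second order partial differential equations}, Bull. Amer. Math. Soc., 27 (1992), pp.~1--67.
\bibitem{dd} D.~Davis and D.~Drusvyatskiy, \emph{Stochastic model-based minimization of weakly convex functions}, SIAM J. Optim., 29 (2019), pp.~207--239.
\bibitem{ety} C.~Esteve-Yag\"ue, R.~Tsai, and A.~Massucco, \emph{Finite-difference least square methods for solving Hamilton--Jacobi equations using neural networks}, arXiv:2406.10758.
\bibitem{vgac} A.~E. Golpashin, G.~Puthumanaillam, M.~Ornik, and B.~A. Conway, \emph{Viscosity-informed generative actor-critic for high-dimensional stochastic optimal control}, arXiv:2605.15668, 2026.
\bibitem{hornik} K.~Hornik, \emph{Approximation capabilities of multilayer feedforward networks}, Neural Networks, 4 (1991), pp.~251--257.
\bibitem{ishii} H.~Ishii, \emph{Perron's method for Hamilton--Jacobi equations}, Duke Math. J., 55 (1987), pp.~369--384.
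\bibitem{js} M.~Jensen and I.~Smears, \emph{On the convergence of finite element methods for Hamilton--Jacobi--Bellman equations}, SIAM J. Numer. Anal., 51 (2013), pp.~137--162.
\bibitem{jimenez} R.~Jimenez et al., \emph{Low residuals, wrong value: Learning the viscosity solution of Hamilton--Jacobi--Isaacs equations with PINNs}, arXiv:2610.27193, 2026.
\bibitem{krylov} N.~V. Krylov, \emph{On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients}, Probab. Theory Related Fields, 117 (2000), pp.~1--16.
\bibitem{nakano} Y.~Nakano, \emph{Convergence of kernel and neural-network methods for Hamilton--Jacobi--Bellman equations on unbounded domains}, arXiv:2610.09299, 2026.
\bibitem{sirbu} M.~S\^irbu, \emph{Asymptotic Perron's method and simple Markov strategies in stochastic games and control}, SIAM J. Control Optim., 53 (2015), pp.~1713--1733.
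\bibitem{ssc} J.~Sirignano, K.~Spiliopoulos, and S.~Cohen, \emph{Global convergence of DGM and PINN algorithms for solving nonlinear PDEs}, arXiv:2607.24726, 2026.
\end{thebibliography}

\end{document}
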